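# Spectrum concentration in deep residual learning: a proof without free probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, He and Qiu found that the squared singular values of the Jacobian of a randomly initialized residual network (ResNet) of depth $L$ stay of order one exactly when the weight variance is $O(1/L)$. They also identified the limiting law. The known derivations use asymptotic freeness, R-diagonal operators and a product formula for S-transforms. We give an elementary proof that needs none of these. One second-moment identity, obtained by flipping signs, yields the mean and variance at every depth. The same identity shows that a suitable resolvent trace is nearly conserved from layer to layer. This gives the full spectrum, with width and depth growing at any relative rate. The single-layer master equation is no longer needed, and we recover it separately from one integration by parts. We also show that the S-transform product formula can fail for nonlinear ResNets.

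**Index Terms.** Residual network, weight initialization, Jacobian matrix, random matrix theory, resolvent, method of characteristics.

## I. Introduction

Backpropagation multiplies an error vector by the transpose of the input-output Jacobian $J$. A sensible initialization should therefore keep the eigenvalues of $JJ^T$ of order one as the network grows. Ling, He and Qiu [1] call this property *spectrum concentration*. Their main result is that, for a ResNet with Gaussian or orthogonal weights, it holds exactly when $\sigma_w^2=O(1/L)$. Under that scaling, the limiting spectrum depends on the activation function through a single number.

The answer is much simpler than its derivation. The derivation first determines the entire spectrum of one layer by non-Hermitian free probability. It then converts that spectrum to an S-transform, multiplies over the layers, and discards all but the first terms of an expansion. This suggests a question:

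> *Are two moments of each layer enough for the whole proof?*

We show that they are.

### A. Related work

The free-probability analysis of Jacobians goes back to Pennington, Schoenholz and Ganguli [3]. In [1] it is extended to ResNets through the addition theorem for R-diagonal elements [4]. Tarnowski et al. [2] give the shortest derivation of the limiting law that we know. They use a matrix-valued R-transform, followed by the same product formula $S_{JJ^T}=\prod_l S_{J_lJ_l^T}$ as in [1]. Chen et al. [5] question the freeness hypothesis. They obtain the mean and variance assuming instead that inserting Haar unitaries between the layers leaves the first two moments unchanged.

The limit is the free log-normal law, whose support was found by Biane [6]. Related limit theorems for products with unitarily bi-invariant increments are in [7]. Potters and Bouchaud [8] derive the law formally from a Burgers equation. Li et al. [9] obtain that equation rigorously for a matrix diffusion, and prove uniqueness using characteristics on the negative axis.

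We borrow two techniques. Following a random resolvent along a characteristic is a known device, used for Wigner matrices in [10]. Our proof of the master equation is a reduced form of the Haar integration by parts in [11], [12], with concentration obtained from reflections in the spirit of [13].

### B. Our contributions

We prove all five numbered results of [1], in the mean-field model used there and with the same numbering. Theorem 2 and Corollaries 1–3 together give the necessity, sufficiency and universality of the $1/L$ scaling. All four follow from the two moments of a layer and Lemma 1 below.

The key step is the recursion (17). Its drift points back toward the conserved value, so one telescoping sum both identifies the limit and proves concentration. We need no noncrossing partitions, stochastic calculus or limiting differential equation. The argument also gives an error bound at finite width and depth.

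Avoiding the product formula closes a gap as well: Appendix B shows that it is false for a two-layer hard-tanh ResNet.

## II. Problem Statement and Preliminaries

### A. Problem set up

The network has width $N\ge2$ and evolves by
$$h^l=W^lx^{l-1}+b^l,\qquad x^l=x^{l-1}+\phi(h^l),\qquad l=1,\dots,L.$$
Its Jacobian is
$$J=J_L\cdots J_1,\qquad J_l=I+A_l,\qquad A_l=D^lW^l,\qquad D^l=\operatorname{diag}\phi'(h^l).$$
We write $\sigma=\sigma_w$. Either $W^l$ has independent $\mathcal N(0,\sigma^2/N)$ entries, or $W^l/\sigma$ is Haar orthogonal. The constant $s_1$ of [1] equals $-1$ in the first case and $0$ in the second.

Define
$$K_0=I,\qquad K_l=J_lK_{l-1}J_l^T,$$
so that $K_L=JJ^T$.

### B. Signal propagation

In [1, Sec. II], the forward and backward weights are assumed independent, and the pre-activations of layer $l$ are treated as Gaussian with a deterministic variance $q^l$. We adopt this model. Explicitly, all the matrices $D^l,W^l$ are independent, and the diagonal entries of $D^l$ are independent copies of $\phi'(\sqrt{q^l}\,\zeta)$, where $\zeta\sim\mathcal N(0,1)$. The values $q^l$ may be arbitrary. Put
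$$d_k^{(l)}=\mathbb E\,\phi'(\sqrt{q^l}\,\zeta)^{2k},\qquad a_l=\sigma^2d_1^{(l)},\qquad \theta_l=a_1+\dots+a_l .$$

As in [1], the moments $d_k^{(l)}$ are finite. When $L\to\infty$ we assume $d_4^{(l)}\le\bar d$ for a constant $\bar d$. This makes precise the uniformity implicit in the $O(1/L^2)$ remainders of [1]. It holds for every Lipschitz $\phi$.

### C. Spectral notation

Let $\tau$ be the trace divided by the dimension, and let $\|\cdot\|$ be the operator norm. The norms $\|X\|_p=(\mathbb E\,\tau|X|^p)^{1/p}$ satisfy Hölder's inequality. The standard bound $\mathbb E\|W^l\|^p\le C_p\sigma^p$ [14, Sec. 2.3] gives
$$\|A_l\|_{2k}^{2k}\le C_{2k}\,\sigma^{2k}d_k^{(l)}. \tag{1}$$

For fixed $L$, it follows that $\|J\|_6\le\prod_l\|J_l\|_{6L}$ is bounded in $N$. The expected spectral distributions of $JJ^T$ thus have bounded third moments, so their first two moments pass to any weak limit. In [1] the limit at fixed depth is considered whenever it exists. Our mean and variance formulas hold for every limit point.

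The Stieltjes transform of a law $\rho$ is $G(z)=\int(z-\lambda)^{-1}\rho(d\lambda)$. The R-transform is needed only to state Theorem 1. It is defined by
$$R(G(w))=w-1/G(w)$$
on a cone $\Im w>\max(r,|\Re w|)$ with $r$ large, where $G$ is injective [15].

For a square matrix $X$, let
$$\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
Its eigenvalues are the singular values of $X$, taken with both signs. We write $G_{\widetilde X}$ and $R_{\widetilde X}$ for the transforms of its limiting spectral law. For orthogonal or unitary $U$ that law is $\frac12(\delta_{-1}+\delta_1)$, and
$$R_{\widetilde U}(g)=\frac{\sqrt{1+4g^2}-1}{2g}.$$

For $A_l$ the limiting law exists almost surely. With orthogonal weights this is the law of large numbers. With Gaussian weights it is the Marchenko–Pastur theorem [16]: $W^TTW$ has a deterministic limiting law whenever the independent diagonal matrix $T$ has one.

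### D. A sign-flip lemma

**Lemma 1.** *Let $Z$ be a random real symmetric $N\times N$ matrix with square-integrable entries, whose law is invariant under conjugation by signed permutation matrices. Put $\alpha=\mathbb EZ_{11}^2$, $\beta=\mathbb EZ_{12}^2$ and $v=\mathbb E\tau(Z^2)=\alpha+(N-1)\beta$. For deterministic real symmetric $B,B'$,*
$$\big|\mathbb E\tau(ZBZB')-v\,\tau(B)\tau(B')\big|\le2(\alpha+\beta)\|B\|_2\|B'\|_2,$$
$$\mathbb E\big[\tau(ZB)^2\big]\le(\alpha+\beta)\|B\|_2^2 .$$

*Proof.* Flipping the sign of one coordinate shows that $\mathbb EZ_{ij}Z_{km}=0$ unless every index occurs an even number of times. Keeping the surviving terms gives
$$\mathbb E\tau(ZBZB')=N\beta\,\tau(B)\tau(B')+\frac1N\sum_{i,j}c_{ij}B_{ij}B'_{ij},$$
where $c_{ii}=\alpha-\beta$ and $c_{ij}=\mathbb EZ_{ii}Z_{jj}+\beta$ for $i\ne j$. Both $|c_{ij}|$ and $|N\beta-v|$ are at most $\alpha+\beta$, so Cauchy–Schwarz gives the first bound. In the same way,
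$$\mathbb E\big[\tau(ZB)^2\big]=\frac1{N^2}\Big(\sum_{i,j}\mathbb E[Z_{ii}Z_{jj}]B_{ii}B_{jj}+2\beta\sum_{i\ne j}B_{ij}^2\Big)\le\Big(\alpha+\frac{2\beta}N\Big)\|B\|_2^2 .\qquad\blacksquare$$

## III. Theoretical Results

We treat one layer, then a fixed number of layers, and finally the limit of large depth.

### A. Single layer case

We omit the layer index where no confusion can arise.

*1) The master equation.* This part is not used in the proofs of the other numbered results.

Let $U$ be an independent Haar orthogonal matrix. Then $A$ has the same law as $AU^T$, and $I+AU^T$ has the same singular values as $Y=A+U$. Condition on $A$, fix $w$ with $\Im w\ge3$, and set
$$\mathcal G=(w-\widehat A-\widehat U)^{-1},\qquad g=\tau(\mathcal G),\qquad \chi=\tau(\widehat U\mathcal G).$$
Then $\|\mathcal G\|,|g|,|\chi|\le1/3$. Matrix errors below are in operator norm and are uniform in $A$.

The traces $g$ and $\chi$ have variance $O(1/N)$. Indeed, $U$ can be generated as a product of $N$ independent factors, the $k$-th being the reflection, or the identity, that sends $e_k$ to a uniform unit vector in $\operatorname{span}(e_k,\dots,e_N)$ [17]. Resampling one factor changes $\mathcal G$ and $\widehat U\mathcal G$ by matrices of rank at most $8$ and norm at most $1$. It therefore changes $g$ and $\chi$ by $O(1/N)$, and the Efron–Stein inequality gives the claim.

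For $i,j$ in the same half of $\{1,\dots,2N\}$, let $\Omega_{ij}=e_ie_j^T-e_je_i^T$. Conjugating $\widehat U$ by $e^{s\Omega_{ij}}$ preserves its law. Differentiating $\mathbb E[\widehat U\mathcal G]$ at $s=0$ gives
$$\mathbb E\big[(I+\widehat U\mathcal G)\,\Omega_{ij}\,\widehat U\mathcal G-(\widehat U+\widehat U\mathcal G\widehat U)\,\Omega_{ij}\,\mathcal G\big]=0. \tag{2}$$
If the two diagonal blocks $X_{11},X_{22}$ of a matrix $X$ have equal traces, summation over these pairs gives
$$\frac1N\sum_{i,j}e_je_i^TX\,\Omega_{ij}=\tau(X)I-\frac1N\operatorname{diag}(X_{11}^T,X_{22}^T). \tag{3}$$
Both matrices in round brackets in (2) have this property. This is because $\mathcal G$ is symmetric, and its diagonal blocks $w(w^2-YY^T)^{-1}$ and $w(w^2-Y^TY)^{-1}$ have equal traces. Since $\widehat U^2=I$, equations (2) and (3) give
$$\mathbb E\big[(1+\chi)\widehat U\mathcal G-g\,\mathcal G\big]=O(1/N).$$

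Put $f=\mathbb Eg/(1+\mathbb E\chi)$, so that $|f|\le1/2$. By the variance bound,
$$\mathbb E[\widehat U\mathcal G]=f\,\mathbb E\mathcal G+O(N^{-1/2}). \tag{4}$$
We use (4) twice. Inserted into $(w-\widehat A-\widehat U)\mathcal G=I$, it gives $\mathbb E\mathcal G=(w-f-\widehat A)^{-1}+O(N^{-1/2})$. Its trace gives $\mathbb E\chi=f\,\mathbb Eg+O(N^{-1/2})$. Hence every limit point $(f_*,g_*)$ of $(f,\mathbb Eg)$ satisfies
$$g_*=G_{\widetilde A}(w-f_*),\qquad g_*=f_*(1+f_*g_*). \tag{5}$$

In particular, $f_*$ is a fixed point of $f\mapsto(1-f^2)G_{\widetilde A}(w-f)$. On $|f|\le1/2$ the derivative of this map has modulus at most $2/5+1/5$, so the limit point is unique. The spectral laws of $\widehat Y$ are tight because $\|\widehat U\|=1$. They therefore converge weakly in probability, and
$$g_*(w)=wG_{J_lJ_l^T}(w^2).$$

The second equation in (5) says that $f_*=R_{\widetilde U}(g_*)$. For large $w$ near the imaginary axis, the first says that $R_{\widetilde A}(g_*)=w-f_*-1/g_*$. Both functions of $w$ continue analytically to $\Im w>0$: there $g_*$ has no zeros, and $f_*g_*=\lim\mathbb E\chi$ is analytic by Vitali's theorem. Adding them and setting $w=\sqrt z$ proves the following.

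**Theorem 1 (Single layer).** *As $N\to\infty$, the spectral distribution of $J_lJ_l^T$ converges weakly in probability. The Stieltjes transform $G$ of the limit satisfies, for $\Im z>0$,*
$$\sqrt z\,G(z)\Big[R_{\widetilde U}\big(\sqrt z\,G(z)\big)+R_{\widetilde{D^lW^l}}\big(\sqrt z\,G(z)\big)\Big]=zG(z)-1. \tag{6}$$
*The branches are those continued from infinity, where $G(z)\sim1/z$.*

*2) The first two moments.* Write
$$H=J_l^TJ_l=(1+a)I+Z,\qquad Z=(A+A^T)+(A^TA-aI).$$
Since $\mathbb EA=0$ and $\mathbb EA^TA=d_1\mathbb EW^TW=aI$, we have $\mathbb EZ=0$. Conjugation by a signed permutation preserves the laws of $D$ and $W$, so Lemma 1 applies to $Z$. We compute its parameters up to the error
$$\varepsilon=(a+\sigma^4d_2)/N.$$

The cross term in $\mathbb E\tau(Z^2)$ is odd in $W$ and vanishes. Flipping signs of columns gives $\mathbb E\tau((A+A^T)^2)=2a+2a/N$. If $w_i$ denotes the $i$-th row of $W$, then
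$$\mathbb E\tau\big((A^TA)^2\big)=d_2\,\mathbb E|w_1|^4+(N-1)d_1^2\,\mathbb E\langle w_1,w_2\rangle^2 .$$
The two expectations on the right are $\sigma^4(1+2/N)$ and $\sigma^4/N$ for Gaussian weights. They are $\sigma^4$ and $0$ for orthogonal weights. Thus
$$\mathbb E\tau(Z^2)=v_l+O(\varepsilon),\qquad v_l:=2a+\sigma^4\big(d_2-(1+s_1)d_1^2\big). \tag{7}$$

Next, $Z_{11}=2A_{11}+\sum_iD_{ii}^2W_{i1}^2-a$. In both ensembles, $\mathbb EW_{11}^4\le3\sigma^4/N^2$ and $\operatorname{Var}|We_1|^2\le2\sigma^4/N$. Computing the variance of the sum by conditioning on $W$ gives
$$\alpha=\frac{4a}N+N(d_2-d_1^2)\,\mathbb EW_{11}^4+d_1^2\operatorname{Var}|We_1|^2=O(\varepsilon). \tag{8}$$
Also $\beta\le\mathbb E\tau(Z^2)/(N-1)=O(\varepsilon)$. Lemma 1 now reads
$$\mathbb E\tau(ZBZB')=v_l\,\tau(B)\tau(B')+O(\varepsilon)\|B\|_2\|B'\|_2,\qquad \mathbb E\big[\tau(ZB)^2\big]=O(\varepsilon)\|B\|_2^2, \tag{9}$$
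with absolute constants. Equation (7) already gives the single-layer moments.

**Corollary 1.** *The limiting spectral distribution of $J_lJ_l^T$ has mean and variance*
$$\mu_{J_lJ_l^T}=1+\sigma_w^2d_1^{(l)},\qquad \sigma^2_{J_lJ_l^T}=2\sigma_w^2d_1^{(l)}+\sigma_w^4\Big(d_2^{(l)}-(1+s_1)\big(d_1^{(l)}\big)^2\Big).$$

### B. Extension to the multi-layer case

Taking $B=B'=K_{l-1}$ in (9) gives a closed recursion for the first two moments. It is solved in Appendix A, with the following result.

**Theorem 2 (Mean and variance).** *For every fixed $L$ and $\sigma_w$, the limiting spectral distribution of $JJ^T$ has mean and variance*
$$\mu_{JJ^T}=\prod_{l=1}^L\mu_{J_lJ_l^T},\qquad \sigma^2_{JJ^T}=\mu_{JJ^T}^2\sum_{l=1}^L\frac{\sigma^2_{J_lJ_l^T}}{\mu^2_{J_lJ_l^T}}. \tag{10}$$

Combining this with Corollary 1 gives
$$1+\theta_L\le\mu_{JJ^T}\le e^{\theta_L},\qquad \sigma^2_{JJ^T}\le e^{2\theta_L}\Big(2\theta_L+\sigma^4\sum_ld_2^{(l)}\Big). \tag{11}$$
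So the mean is bounded exactly when $\theta_L=\sigma^2\sum_ld_1^{(l)}$ is bounded. As in [1], we exclude the degenerate case of inactive neurons, in which $d_1^{(l)}\to0$. Then (11) gives both directions of the scaling criterion.

**Corollary 2.** *Suppose that $L^{-1}\sum_ld_1^{(l)}$ is bounded away from zero. As $L\to\infty$, the quantities $\mu_{JJ^T}$ and $\sigma^2_{JJ^T}$ are both $O(1)$ if and only if $\sigma_w^2=O(1/L)$.*

### C. Full spectrum characterization

In this subsection $\sigma\le1$, and implied constants depend only on $\bar d$. Fix $y\in(0,1)$ and define
$$t_l=\frac{1-y}{y}\,e^{(1-2y)\theta_l},\qquad u_l=\tau\big(K_l(K_l+t_l)^{-1}\big)\in[0,1]. \tag{12}$$
Then $u_0=y$. We show that $u_l$ stays close to $y$.

*1) The effect of one layer.* Condition on the first $l-1$ layers, and let $H,Z,a$ belong to layer $l$. Put
$$K=K_{l-1},\qquad Q=K(K+t_{l-1})^{-1},\qquad P=I-Q,\qquad \kappa=t_{l-1}/t_l=e^{-(1-2y)a}.$$
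The matrices $P$ and $Q$ commute and lie between $0$ and $I$. Moreover, $P$ is invertible and $\tau(Q)=u_{l-1}$. Define
$$F=\kappa H-I=\gamma I+\kappa Z,\qquad X=Q^{1/2}FQ^{1/2},$$
where $\gamma=\kappa(1+a)-1$. Taylor expansion and (1) give
$$\kappa=1+O(\sigma^2),\qquad \gamma=2ya+O(\sigma^4),\qquad \|X\|_4\le\|F\|_4=O(\sigma). \tag{13}$$

The matrix $K_l$ has the same eigenvalues as $K^{1/2}HK^{1/2}$, and
$$P^{1/2}\big(I+t_l^{-1}K^{1/2}HK^{1/2}\big)P^{1/2}=P+\kappa\,Q^{1/2}HQ^{1/2}=I+X.$$
This shows both that $I+X\succeq P$ and that $1-u_l=\tau(P(I+X)^{-1})$.

Let $\xi_i$ be the eigenvalues of $X$, and let $p_i$ be the diagonal entries of $P$ in a corresponding orthonormal eigenbasis. Then
$$\Delta:=u_l-u_{l-1}=\frac1N\sum_i\frac{p_i\,\xi_i}{1+\xi_i},\qquad 0<p_i\le1+\xi_i .$$
Now expand
$$\frac{\xi}{1+\xi}=\xi-\frac{\xi^2}{1+\xi}=\xi-\xi^2+\frac{\xi^3}{1+\xi}.$$
The weights $p_i$ absorb the denominators. Without any bound on $K$ or $H$, we obtain
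$$|\Delta-\tau(PX)|\le\tau(X^2),\qquad |\Delta-\tau(PX)+\tau(PX^2)|\le\tau|X|^3. \tag{14}$$

*2) Averaging over the layer.* Put $V=PQ\succeq0$. By cyclicity of the trace,
$$\tau(PX)=\gamma\,\tau(V)+\kappa\,\tau(ZV),\qquad \tau(PX^2)=\tau(FQFV).$$
We have $\mathbb EZ=0$, $v_l=2a+O(\sigma^4)$ and $\varepsilon=O(\sigma^2/N)$. Hence (9) and (13) give
$$\begin{aligned}
\mathbb E\tau(PX)&=2a\,y\,\tau(V)+O(\sigma^4),\\
\mathbb E\tau(PX^2)&=2a\,u_{l-1}\,\tau(V)+O(\sigma^4+\sigma^2/N),\\
\mathbb E\big[\tau(PX)^2\big]&=O(\sigma^4+\sigma^2/N).
\end{aligned}\tag{15}$$
By (13), also $\mathbb E\tau|X|^3=O(\sigma^3)$ and $\mathbb E[\tau(X^2)^2]\le\mathbb E\tau(X^4)=O(\sigma^4)$. With $\delta=\sigma^3+\sigma^2/N$, equations (14) and (15) yield
$$\mathbb E\Delta=-2a\,\tau(V)\,(u_{l-1}-y)+O(\delta),\qquad \mathbb E\Delta^2=O(\delta). \tag{16}$$

*3) Summing over the layers.* Expanding the square and using (16),
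$$\mathbb E\big[(u_l-y)^2\,\big|\,K_{l-1}\big]=\big(1-4a\,\tau(V)\big)(u_{l-1}-y)^2+O(\delta). \tag{17}$$
The coefficient $1-4a\,\tau(V)$ is at most one. Taking expectations and summing over $l$ gives, for all $N$, $L$ and $y$,
$$\mathbb E(u_L-y)^2\le C\,L\,(\sigma^3+\sigma^2/N). \tag{18}$$

Now take $\sigma^2=c/L$. The right side of (18) becomes $C(c^{3/2}L^{-1/2}+cN^{-1})$. The sequence $\theta_L$ is bounded, so we may pass to a subsequence on which $\theta_L\to\theta$. The equation
$$t=\frac{1-y}{y}\,e^{(1-2y)\theta} \tag{19}$$
defines a decreasing bijection $t\mapsto y(t)$ from $(0,\infty)$ onto $(0,1)$. The function $\lambda/(\lambda+t)$ is Lipschitz in $\log t$, uniformly in $\lambda\ge0$. So (18) shows that, for every $t>0$,
$$\tau\big(JJ^T(JJ^T+t)^{-1}\big)\longrightarrow y(t)\quad\text{in mean square as }N,L\to\infty.$$

By uniqueness of the Stieltjes transform, the functions $\lambda/(\lambda+t)$ and the constants span a dense subspace of $C[0,\infty]$. The spectral distribution therefore converges in probability to a deterministic law $\rho_\theta$ on $[0,\infty]$. This law has no mass at infinity, because $y(t)\to0$ as $t\to\infty$.

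At $z=-t$, its Stieltjes transform satisfies $1-zG(z)=y(t)$. Substituting this into (19) and applying the identity theorem proves the last result.

**Corollary 3 (Full spectrum).** *Let $\sigma_w^2=c/L$ and $\frac cL\sum_ld_1^{(l)}\to\theta$. Let the weights be Gaussian or orthogonal, and let $N,L\to\infty$ at any relative rate. Then the spectral distribution of $JJ^T$ converges weakly in probability to a law $\rho_\theta$ that depends only on $\theta$. Its Stieltjes transform satisfies*
$$G(z)\,e^{\theta(2zG(z)-1)}=zG(z)-1,\qquad z\in\mathbb C\setminus[0,\infty). \tag{20}$$

Since (18) is uniform, this includes the limit in which $N\to\infty$ first.

The spectral edges stated in [1] follow from (20). Let $\theta>0$ and $m=zG(z)-1$, so that
$$z=\psi(m):=(1+1/m)\,e^{\theta(1+2m)}.$$
The function $1/\psi$ has a simple zero at $0$. Hence $m(z)$ extends analytically near infinity and is positive for large positive $z$. The derivative
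$$(\log\psi)'=2\theta-\frac1{m(1+m)}$$
is negative between $0$ and its positive zero $m_+$. So $m(z)$ continues as a real analytic function along $(\psi(m_+),\infty)$, and by Stieltjes inversion this interval carries no mass. Its endpoint lies in the support, since analyticity there would contradict $\psi'(m)\,m'(z)=1$.

Finally, (19) gives $y(1/t)=1-y(t)$, which says that $\rho_\theta$ is invariant under $\lambda\mapsto1/\lambda$. The extreme points of its support are therefore
$$\lambda_\pm=\psi(m_+)^{\pm1}=\Big(1+\theta\pm\sqrt{\theta^2+2\theta}\Big)\,e^{\pm\sqrt{\theta^2+2\theta}}.$$
The condition number of the limiting spectrum is $\sqrt{\lambda_+/\lambda_-}=\lambda_+$.

## IV. Discussion and Conclusion

The proof shows where universality comes from. To leading order, a layer acts on the spectrum only through its mean $1+a_l$ and its variance $2a_l$. The choice of $t_l$ in (12) cancels both effects. Apart from Theorem 1, we used only the independence of the layers, their sign and permutation symmetry, and the moment estimates (1), (7) and (8).

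Two limitations of [1] remain. The forward and backward passes are assumed independent. Also, $\lambda_\pm$ are edges of the limiting law, and no claim is made about individual outlying singular values.

## Appendix

### A. Proof of Theorem 2

Write $\mu_l=1+a_l$ and $M_l=\mu_1\cdots\mu_l$. The matrix $K=K_{l-1}$ is independent of $H=J_l^TJ_l=\mu_lI+Z$. By cyclicity,
$$\tau(K_l)=\tau(HK)=\mu_l\tau(K)+\tau(ZK),$$
$$\tau(K_l^2)=\tau(HKHK)=\mu_l^2\tau(K^2)+2\mu_l\tau(ZK^2)+\tau(ZKZK).$$
Since $\mathbb EZ=0$, the first identity gives $\mathbb E\tau(K_l)=M_l$.

Put $n_l=\mathbb E[\tau(K_l)^2]$ and $r_l=\mathbb E\tau(K_l^2)$, so that $n_0=r_0=1$. Applying (9) conditionally on $K$ gives
$$n_l=\mu_l^2n_{l-1}+O(r_{l-1}/N),\qquad r_l=\mu_l^2r_{l-1}+v_l\,n_{l-1}+O(r_{l-1}/N).$$
By induction on $l$, as $N\to\infty$ we have $n_l\to M_l^2$ and
$$\frac{r_l}{M_l^2}\longrightarrow1+\sum_{j\le l}\frac{v_j}{\mu_j^2}.$$
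By Section II-C, the limiting law has mean $M_L$ and variance $\lim r_L-M_L^2$. This is (10). $\blacksquare$

### B. Failure of the S-transform product formula

This example is not used above. It relies on the following rule for atoms. Suppose $\rho\{s\}+\rho'\{t\}>1$. Then the free additive convolution of $\rho$ and $\rho'$ has mass exactly $\rho\{s\}+\rho'\{t\}-1$ at $s+t$ [18]. For laws on $[0,\infty)$ and $st>0$, the free multiplicative convolution has that same mass at $st$ [19].

Take $L=2$, orthogonal weights and the hard-tanh activation. The diagonal entries of $D^l$ are then Bernoulli variables with some mean $\pi_l$. Choose the $q^l$ large enough that $0<\pi_l<1/4$.

By Theorem 1, the symmetrized singular value law of $J_l$ is the free additive convolution of $\frac12(\delta_{-1}+\delta_1)$ with a law that has mass $1-\pi_l$ at zero. Hence the limiting law of $J_lJ_l^T$ has mass exactly $1-2\pi_l$ at $1$. The formula $S_{JJ^T}=S_{J_1J_1^T}S_{J_2J_2^T}$ would then give the limiting law of $JJ^T$ mass exactly
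$$1-2\pi_1-2\pi_2$$
at $1$.

However, row $i$ of $J-I$ vanishes whenever $D^1_{ii}=D^2_{ii}=0$. Therefore
$$\operatorname{rank}(J-I)\le(\pi_1+\pi_2-\pi_1\pi_2+o(1))N.$$
Since $JJ^T-I=(J-I)J^T+(J-I)^T$, every limiting law of $JJ^T$ has mass at least
$$1-2\pi_1-2\pi_2+2\pi_1\pi_2$$
at $1$. The product formula therefore fails at finite depth, although its consequences in Theorem 2 and Corollaries 2 and 3 hold, as proved above.
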